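# Quantiles of Submodular Objectives: a Cube-Root Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the $p$-th quantile of $d$ monotone submodular functions amounts to serving all objectives except $m-1$ outliers, where $m=\lceil pd\rceil$. Malherbe & Scaman (2022) showed that $K\lceil\ln(4d)\rceil$ elements suffice to reach a fraction $\ln 2/(m\ln(4d))$ of the best quantile attainable with $K$ elements. We give a deterministic polynomial-time algorithm, CHAINSAT, that reaches a fraction $\Omega(1/(m^{1/3}\ln(4m)))$ with the same budget and the same number of outliers. When $K>d-m+1$, it also has a cube-root guarantee with no additional elements. Finally, we give evidence that the exponent $1/3$ is optimal: improving it would solve a planted detection problem on which we prove that low-degree tests fail.

## 1. Introduction

Allocation problems often involve many submodular objectives, one per user or scenario. Their average can neglect most users, and their minimum can be dictated by a single outlier. Malherbe & Scaman (2022) therefore proposed to maximize a quantile. Their universal guarantee (Proposition 4.5 there) states that SOFTSAT, tuned with the optimal value OPT for budget $K$, finds $K\lceil\ln(4d)\rceil$ elements whose $p$-th quantile is at least

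$$\frac{\ln 2}{m\ln(4d)}\cdot \mathrm{OPT},\qquad m=\lceil pd\rceil. \tag{1}$$

We know of no better polynomial-time guarantee in the literature for general $p$. The factor $m$ appears because a single aggregate function cannot distinguish one well-served objective from $m$ barely served ones. We reduce this loss by running the greedy algorithm on many weighted aggregates, with weights read from the marginal gains of a single element.

Our contributions are: (1) a trade-off between ratio and budget, which replaces $m\ln(4d)$ in (1) by $O(m^{1/3}\ln(4m))$ and needs no knowledge of OPT; (2) a guarantee with no budget violation when $K>d-m+1$; (3) a matching barrier at exponent $1/3$ for low-degree tests, and a worst-case hardness result excluding polylogarithmic guarantees.

Section 2 fixes the notation and Section 3 introduces greedy chains, our main tool. Section 4 presents the algorithm and its guarantees, and Section 5 the hardness results. The proofs are in the appendix.

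**Related work.** For $m=1$, Krause et al. (2008) match the optimal value with a logarithmically larger budget, by running the greedy algorithm on truncated objectives (Wolsey, 1982). Our warm start is this procedure. Later work treats matroids (Anari et al., 2019) and few objectives (Chekuri et al., 2010; Udwani, 2018; Bajpai et al., 2025). These methods must be told which objectives to serve, and there are $\binom d{m-1}$ choices. The bicriteria algorithms for partial multi-cover (Shi et al., 2018) and chance-constrained covering (Xie & Ahmed, 2020) do choose the outliers, but discard more than allowed, so they do not control the prescribed quantile.

The closest techniques are the cube-root approximations for densest $k$-subgraph (Feige et al., 2001) and red-blue set cover (Chlamtáč et al., 2023). We borrow their plan of bounding degrees, guessing one element of the optimum and working in its neighborhood. Here there is no graph, and the new step is to build such neighborhoods from value oracles. Our accounting by prices follows greedy partial cover (Slavík, 1997). The low-degree bound uses conditioning as in Bandeira et al. (2022) and Dhawan et al. (2023).

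## 2. Problem Statement and Preliminaries

**Setup.** Let $F_1,\dots,F_d$, with $d\ge2$, be non-negative, non-decreasing submodular functions on a ground set $\mathcal V$ of size $n$, given by value oracles. For $p\in(0,1)$, put
$$m=\lceil pd\rceil,\qquad q=d-m+1 .$$
The $p$-th quantile $Q_p(S)$ is the $m$-th smallest, or equivalently the $q$-th largest, of the values $F_i(S)$. Given an integer $K\geq1$, let
$$\mathrm{OPT}=\max_{|S|\le K}Q_p(S),$$
and let $S^\star$ be a non-empty maximizer.

**Preliminaries.** We write $f(e\mid A)=f(A\cup\{e\})-f(A)$ and $w(T)=\sum_{i\in T}w_i$. The unknown value OPT will be located on the grid
$$G=\{2^jF_i(\{e\}) : 1\le i\le d,\ e\in\mathcal V,\ j=0,\dots,\lfloor\log_2K\rfloor\}\setminus\{0\}.$$

**Proposition 2.1.** *If $\mathrm{OPT}>0$, then $G$ contains some $\lambda\in(\mathrm{OPT}/2,\mathrm{OPT}]$.*

## 3. Progress Through Greedy Chains

In this section, fix a partial solution $S$ and a target $\tau>Q_p(S)$. Let
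$$U=\{i:F_i(S)<\tau\},\qquad N=|U|,\qquad r=N-m+1 .$$
We call $r\ge 1$ the *demand*: the quantile reaches $\tau$ once $r$ more objectives do.

**Definition 3.1** (Price). A set $A\subseteq \mathcal V$ *serves* $i\in U$ if $F_i(S\cup A)\ge\tau$. If $A$ serves $s$ objectives, its *price* is $|A|/\min(s,r)$, or $+\infty$ if $s=0$.

### 3.1. Construction of the Candidates

For $i\in U$, let $h_i(A)=\min\{F_i(S\cup A)/(2\tau),\,1\}$. This function is non-decreasing and submodular.

**Definition 3.2** (Greedy chain). For $w\in\mathbb R_+^U$, let $h_w=\sum_i w_ih_i$. The *chain of $w$* is the sequence $\emptyset=C_0\subset C_1\subset\dots\subset C_n=\mathcal V$ in which each step adds a new element of largest marginal gain for $h_w$.

**Definition 3.3** (Candidates). The *candidates* are all singletons and all members of the following chains.

1. For each $i\in U$, the chain of the $i$-th unit vector. Let $A_i$ be its largest member that does not serve $i$.
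2. The chain of the all-ones vector.
3. For each member $B$ of the all-ones chain and each $e\in\mathcal V$, the chain of the vector
$$w^{B,e}_i=\min\{h_i(e\mid A_i),\ h_i(e\mid B)\}.$$

The vector $w^{B,e}$ plays the role of the neighborhood of $e$. If the first two families contain no cheap set, then $A_i$ makes each weight small and a suitable $B$ makes their sum small. Yet some $e\in S^\star$ still puts substantial weight on objectives that $S^\star$ serves.

### 3.2. Existence of a Cheap Candidate

**Proposition 3.4** (Cube-root price). *Suppose that $2\tau<\lambda\le\mathrm{OPT}$, and set*
$$\kappa=\frac{2\tau K}{\lambda-2\tau},\qquad \pi_N(x)=\kappa\min\left\{1,\ \frac{(32N)^{1/3}}{x},\ \frac{4N}{x^2}\right\}.$$
*Let $\rho$ be the smallest price of a candidate. There are integers $x,y\ge0$ with $x+y=r$ such that*
$$\rho\le\min\{1,K/y\}\ \text{ if } y\ge1,\qquad\text{and}\qquad \rho\le\pi_N(x)\ \text{ if } x\ge1 .$$

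The first bound is the usual set cover price, and concerns objectives that a single element of $S^\star$ serves. The second concerns objectives that need several elements.

## 4. The CHAINSAT Algorithm

### 4.1. Definition of CHAINSAT

The algorithm takes a target ratio $\alpha\in(0,1/8]$. Its budget is $K_\alpha=K_0+54\,\alpha\Lambda K$, where
$$K_0=\begin{cases}q&\text{if }q\le K,\\ K+K\ln(q/K)+1&\text{if }q>K,\end{cases}$$
$$\Lambda=m^{1/3}\ln(4m)+\ell,\qquad \ell=\max\Big\{0,\ \ln\frac{\min(q,K)}m\Big\}.$$
We also write $\Delta_\lambda(S)=q-\sum_{i=1}^d\min\{F_i(S)/\lambda,1\}$.

**Algorithm 1** CHAINSAT

1. For each $\lambda\in G$:
   - Set $\tau\leftarrow2\alpha\lambda$ and $S\leftarrow\emptyset$.
   - *Warm start.* While $\Delta_\lambda(S)>\max(K,m)$ and $S\ne\mathcal V$, add to $S$ a new element that decreases $\Delta_\lambda$ the most.
   - *Rounds.* While $Q_p(S)<\tau$ and some candidate for $(S,\tau)$ has finite price, add to $S$ a candidate of smallest price.
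   - Keep $S$ if $|S|\le K_\alpha$.
2. Return a kept set of largest quantile, or $\emptyset$ if none was kept.

**Remark 4.1** (Running time). There are at most $q$ rounds for each $\lambda$. A round builds $O(d+n^2)$ chains, each with $O(n^2)$ evaluations of $(F_1,\dots,F_d)$. The algorithm is thus polynomial for all $p$ and $K$, although much slower than SOFTSAT.

### 4.2. Approximation Guarantees

**Trade-off between ratio and budget.** Our main result is the following.

**Theorem 4.2.** *For every $p\in(0,1)$, $K\ge1$ and $\alpha\in(0,1/8]$, CHAINSAT returns a set $\hat S$ such that*
$$Q_p(\hat S)\ge\alpha\cdot\mathrm{OPT}\qquad\text{and}\qquad|\hat S|\le K_0+54\,\alpha\Lambda K .$$

For instance, a constant ratio requires only $O\big(K(m^{1/3}\ln(4m)+\ln d)\big)$ elements.

**Logarithmic relaxation.** With the budget of Malherbe & Scaman (2022), we obtain the announced improvement.

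**Corollary 4.3.** *A deterministic polynomial-time algorithm finds a set $\hat S$ with $|\hat S|\le K\lceil\ln(4d)\rceil$ and*
$$Q_p(\hat S)\ \ge\ \max\left\{\frac1{108\,m^{1/3}\ln(4m)},\ \frac3{8m}\right\}\cdot\mathrm{OPT}.$$

The first term improves (1) by a factor $\Omega(m^{2/3})$. The second comes from the argument behind (1), applied to a hard truncation. We include it so that the ratio is strictly larger than that of (1) for all $m$ and $d$.

**No relaxation.** No positive ratio is possible in general within budget $K$ unless P = NP (Krause et al., 2008). This obstruction disappears when $K>q$.

**Corollary 4.4.** *If $K>q$, then CHAINSAT with a suitable $\alpha$ returns a set $\hat S$ with $|\hat S|\le K$ and*
$$Q_p(\hat S)\ge\frac{1-q/K}{54\,\big(m^{1/3}\ln(4m)+\ln(1/p)\big)}\cdot\mathrm{OPT}.$$

## 5. Limits of Approximation

For $\beta\geq1$, an *$(\alpha,\beta)$-algorithm* returns at most $\beta K$ elements with quantile at least $\alpha\cdot\mathrm{OPT}$.

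**A barrier at exponent 1/3.** Fix $\varepsilon\in(0,1/2]$ and $c=\lceil3/\varepsilon\rceil$. For an integer $t\to\infty$, take
$$d=t^3,\qquad K=q=t^2,\qquad n=t^{c+5},\qquad b=\lfloor t^{1-\varepsilon}\rfloor .$$
Each element $e$ carries a list $R_e\in\{1,\dots,d\}^b$, and the modular function $F_i(S)$ counts the occurrences of $i$ in the lists of $S$. We compare two distributions.

- Under $\mathbb P_0$, all entries are independent and uniform.
- Under $\mathbb P_1$, we draw independent uniform sets $Z\subseteq\mathcal V$ of size $K$ and $T\subseteq\{1,\dots,d\}$ of size $q$. Entries are then independent, uniform on $T$ for $e\in Z$ and on $\{1,\dots,d\}$ otherwise.

A statistic has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ lists (cf. Hopkins, 2018). This includes every polynomial of degree $D$ in the values $F_i(\{e\})$.

**Theorem 5.1.** *As $t\to\infty$, the following hold.*

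*(i) Under $\mathbb P_1$, with probability $1-o(1)$, $\mathrm{OPT}\ge b/2$.*

*(ii) Under $\mathbb P_0$, with probability $1-o(1)$, every set $S$ satisfies $Q_p(S)\le(c+9)\ln(t)\max\{1,|S|/K\}$.*

*(iii) Uniformly over statistics $\varphi$ of coordinate degree at most $t^\varepsilon$,*
$$|\mathbb E_1\varphi-\mathbb E_0\varphi|\le o(1)\big(\sqrt{\mathrm{Var}_0\,\varphi}+\sqrt{\mathrm{Var}_1\,\varphi}\big).$$

Since $m\sim t^3$, parts (i) and (ii) show that an $(\alpha,\beta)$-algorithm with $\alpha/\beta\ge m^{-1/3+\varepsilon}$ would distinguish the two distributions. By (iii), no low-degree statistic separates them, even weakly. The same holds for any fixed $p$: adding very large constant objectives until there are $\lfloor m/p\rfloor$ in total leaves the $m$-th smallest value unchanged. This is a lower bound against a restricted class of tests, and not against all polynomial-time algorithms.

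**Worst-case hardness.** A weaker bound holds for all algorithms. It parallels a known reduction for partial multi-cover (see Shi et al., 2018).

**Proposition 5.2.** *A polynomial-time $(\alpha,\beta)$-algorithm for modular objectives and all $p$ yields an $O(\beta^2\alpha^{-1}\ln d)$-approximation for densest $K$-subgraph on $d$ vertices.*

Under the exponential time hypothesis, there is a constant $C$ such that this problem has no polynomial-time $d^{1/(\log\log d)^C}$-approximation (Manurangsi, 2017). Under that hypothesis, $1/\alpha$ and $\beta$ therefore cannot both be polylogarithmic in $d$.

## 6. Conclusion

Reweighted greedy chains reduce the loss in quantile maximization from linear in the number of outliers to a cube root, up to a logarithm. It remains open to prove that this exponent is optimal under a worst-case assumption, and to reach it at a cost comparable to one greedy run.

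## A. Proofs of the Approximation Guarantees

**Proof of Proposition 2.1.** Choose $i$ with $F_i(S^\star)=\mathrm{OPT}$, and let $u=\max_{e\in S^\star}F_i(\{e\})$. Monotonicity and subadditivity give $u\le\mathrm{OPT}\le Ku$. Take $\lambda=2^ju$ with $j=\lfloor\log_2(\mathrm{OPT}/u)\rfloor$. ∎

**Proof of Proposition 3.4.** Along the chain of $w$, the successive gains are non-increasing by submodularity, and they sum to at most $w(U)$. Hence every member $C$ of this chain satisfies
$$h_w(e\mid C)\le\frac{w(U)}{|C|+1}\qquad\text{for all }e\in\mathcal V. \tag{2}$$

At most $m-1$ objectives have $F_i(S^\star)<\lambda$, so we can choose $r$ objectives of $U$ with $F_i(S^\star)\ge\lambda$. The candidate $\mathcal V$ serves them all, so $0<\rho<\infty$. Let $y$ be the number of chosen objectives served by some singleton $\{e\}$ with $e\in S^\star$. Let $T$ be the set of the other chosen objectives, and $x=|T|$.

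If $y\ge1$, some singleton serves at least $\max\{1,y/K\}$ chosen objectives, which gives the first bound. Assume from now on that $x\ge1$.

*Step 0: marginal gains on $T$.* If neither $A$ nor $A'$ serves $i\in T$, we claim that
$$\sum_{e\in S^\star}\min\{h_i(e\mid A),\,h_i(e\mid A')\}\ge\frac K\kappa. \tag{3}$$
For $e\in S^\star$, the set $\{e\}$ does not serve $i$ either. By subadditivity, $F_i$ is therefore below $2\tau$ on each of $S\cup A\cup\{e\}$, $S\cup A'\cup\{e\}$ and $S\cup A\cup A'$. The truncation is thus inactive in both marginals, and by submodularity each is at least $F_i(e\mid S\cup A\cup A')/(2\tau)$. Moreover,
$$\sum_{e\in S^\star}F_i(e\mid S\cup A\cup A')\ge F_i(S^\star)-F_i(S\cup A\cup A')\ge\lambda-2\tau .$$
This proves (3).

*Step 1: individual chains.* We claim that
$$h_i(e\mid A_i)\le1/\rho\qquad\text{for all }i\in U,\ e\in\mathcal V. \tag{4}$$
This is trivial if $A_i=\mathcal V$. Otherwise the successor of $A_i$ in its chain serves $i$, so $\rho\le|A_i|+1$, and (2) applies. For $i\in T$, combining (4) with (3) for $A=A'=A_i$ gives $\rho\le\kappa$.

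*Step 2: the all-ones chain.* Let $B$ be its largest member serving fewer than $x/2$ objectives of $T$. The successor of $B$ exists and serves at least $x/2$ of them. As $x\le r$, its price is at most $2(|B|+1)/x$. Hence $|B|+1\ge\rho x/2$.

More than $x/2$ objectives $i\in T$ are not served by $B$. Summing (3) over them, with $A=A_i$ and $A'=B$, gives
$$\sum_{e\in S^\star}w^{B,e}(T)\ge\frac{xK}{2\kappa}.$$
Let $e\in S^\star$ maximize $w^{B,e}(T)$, and write $w=w^{B,e}$ and $W=w(T)$. Using (2) for the all-ones chain, and (4), we get
$$\frac{x}{2\kappa}\le W\le w(U)\le\frac{2N}{\rho x},\qquad\max_iw_i\le\frac1\rho. \tag{5}$$
In particular, $\rho\le4\kappa N/x^2$.

*Step 3: the chain of $w$.* Let $C$ be its largest member such that the objectives of $T$ served by $C$ have total weight less than $W/2$. The successor of $C$ exists and serves objectives of $T$ of total weight at least $W/2$. By (5), their number is at least $\rho W/2$, and it is at most $x\le r$. Therefore $\rho\le(|C|+1)/(\rho W/2)$, that is,
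$$|C|+1\ge\rho^2W/2 .$$
The objectives of $T$ not served by $C$ have weight more than $W/2$. By (3) with $A=A'=C$, some $e'\in S^\star$ then satisfies $h_w(e'\mid C)\ge W/(2\kappa)$. Now (2) and (5) give
$$\frac W{2\kappa}\le\frac{w(U)}{|C|+1}\le\frac{2N}{\rho x}\cdot\frac2{\rho^2W}.$$
Since $W\ge x/(2\kappa)$, we conclude that
$$\rho^3\le\frac{8\kappa N}{xW^2}\le\frac{32\,\kappa^3N}{x^3}.$$
Steps 1–3 together give $\rho\le\pi_N(x)$. ∎

**Proof of Theorem 4.2.** The output always has size at most $K_\alpha$, so we may assume $\mathrm{OPT}>0$. Consider the run with $\lambda\in(\mathrm{OPT}/2,\mathrm{OPT}]$, and put $a=\tau/\lambda=2\alpha\le1/4$. By Proposition 3.4, this run ends with $Q_p(S)\ge\tau\ge\alpha\,\mathrm{OPT}$. It remains to show that its final set has size at most $K_\alpha$. Note that
$$\kappa=\frac{2aK}{1-2a}\le8\alpha K .$$
Let $M=\max(K,m)$ and $\Phi(z)=\int_0^z\min\{1,K/u\}\,du$. Then $K_0=\Phi(q)$ if $q\le K$, and $K_0=\Phi(q)+1$ otherwise.

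*Warm start.* Since $\Delta_\lambda(S\cup S^\star)\le0$, submodularity shows that each step decreases $\Delta_\lambda$ by at least $\Delta_\lambda/K$. Let $j$ be the number of steps. As $\Delta_\lambda(\emptyset)\le q$, we have $j=0$ if $q\le M$, and otherwise
$$j\le1+K\ln(q/M)=1+\Phi(q)-\Phi(M). \tag{6}$$
In particular $j\le K_0$, and we are done if no round follows.

Otherwise let $r_0\le q$ be the demand after the warm start. Then $r_0+m-1$ objectives are below $a\lambda$, so
$$M\ge\Delta_\lambda(S)\ge(1-a)(r_0+m-1)-(m-1).$$
This yields
$$r_0\le\frac{1+a}{1-a}M\le(1+3a)M\le2M. \tag{7}$$

*Charging the rounds.* Suppose that $\gamma_1\ge\gamma_2\ge\cdots$ are such that every round with demand $r$ has $\rho\le\gamma_r$. If this round serves $s$ objectives and $s'=\min(s,r)$, it adds at most
$$s'\gamma_r\le\gamma_{r-s'+1}+\dots+\gamma_r$$
elements. These index ranges are disjoint, so all rounds together add at most $\sum_{r\le r_0}\gamma_r$ elements.

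We also need a bound on the sum of the non-increasing function $\pi_{3m}$. Let $u=(96m)^{1/3}$. Splitting $\int_0^\infty\pi_{3m}$ at $u$ and $um^{1/3}$ gives
$$\sum_{x\ge1}\pi_{3m}(x)\le\kappa\Big(u+\frac u3\ln m+\frac{12m^{2/3}}u\Big)\le\kappa m^{1/3}(7.3+1.6\ln m)\le6\kappa m^{1/3}\ln(4m). \tag{8}$$

*Case $K\le m$.* By (7), $N\le3m$ in every round. Sort the $2r_0$ numbers $\min\{1,K/y\}$ and $\pi_{3m}(x)$, for $1\le x,y\le r_0$, into a non-increasing sequence $(\gamma_r)$. In a round with demand $r=x+y$, Proposition 3.4 shows that $\rho$ is at most each of the first $y$ numbers of the first kind and each of the first $x$ numbers of the second kind. Hence $\rho\le\gamma_r$. By (8), the rounds add at most $\Gamma+6\kappa\Lambda$ elements, where $\Gamma=\Phi(r_0)$.

*Case $K>m$.* By Proposition 3.4, either $\rho\le1$ or $\rho\le\pi_{m-1+r}(r)$. We may therefore take $\gamma_r=1+\pi_{m-1+r}(r)$, which is non-increasing in $r$. The term $\pi_{m-1+r}(r)$ is at most $\pi_{3m}(r)$ for $r\le2m$, and at most $6\kappa/r$ for $r>2m$. Since $r_0\le2\min(q,K)$, we have $\sum_{2m<r\le r_0}1/r\le\ell$. By (8), the rounds add at most $\Gamma+6\kappa\Lambda$ elements, where now $\Gamma=r_0$.

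*Total size.* If $q\le M$, then $j=0$ and $\Gamma\le\Phi(q)$ in both cases. If $q>M$, then (7) gives $\Gamma\le\Phi(M)+3aK$ in both cases, and (6) applies. Either way $j+\Gamma\le K_0+3aK$. Since $\Lambda\ge1$, the final size is at most
$$K_0+6\alpha K+48\,\alpha\Lambda K\le K_\alpha. \qquad ∎$$

**Proof of Corollary 4.3.** If $K\le2$, solve the problem by enumeration. Otherwise run CHAINSAT with $\alpha=1/(108\,m^{1/3}\ln(4m))$. Since $1/(2\ln4)<0.37$,
$$K_\alpha/K\le K_0/K+\tfrac12+0.37\ln\min(q,K).$$
If $q\le K$, this is at most $1.5+0.37\ln d\le\ln(4d)$, because $d\ge2$. If $q>K\geq 3$, it is at most
$$\ln q+1.5+\tfrac13-0.63\ln3\le\ln(4d).$$
Theorem 4.2 now gives the first ratio.

For the second, run $K\lceil\ln(4d)\rceil$ greedy steps on $\Delta_\lambda$ for each $\lambda\in G$, stopping early if $S=\mathcal V$. For the $\lambda$ of Proposition 2.1, this gives $\Delta_\lambda(S)\le q/(4d)\le1/4$. The $m$ smallest objectives are at most $Q_p(S)$, so
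$$q-\tfrac14\le(q-1)+m\,Q_p(S)/\lambda .$$
Hence $Q_p(S)\ge3\lambda/(4m)\ge3\,\mathrm{OPT}/(8m)$. Return the best of all the sets found. ∎

**Proof of Corollary 4.4.** Take $\alpha=(1-q/K)/(54\Lambda)$, so that $K_\alpha=K$. Since $q/m\le 1/p$, we have $\ell\le\ln(1/p)$. ∎

## B. Proofs of the Hardness Results

**Proof of Theorem 5.1.** (i) For $i\in T$, the variable $F_i(Z)$ is binomial with mean $b$. By Chernoff's bound, all $q$ of them are at least $b/2$ with probability at least $1-qe^{-b/8}$.

(ii) Let $L=(c+9)\ln t$. Fix a set $S$ of size $s\ge K$ and a set $T'$ of $q$ objectives. The variable $\sum_{i\in T'}F_i(S)$ is binomial with mean $sb/t\le s$. For large $t$, it exceeds $Ls$ with probability at most $(e/L)^{Ls}\le t^{-(c+9)s}$.

There are at most $n^sd^q\le t^{(c+8)s}$ such pairs $(S,T')$. So, outside an event of probability at most $\sum_{s\geq1} t^{-s}=o(1)$, every $S$ with $|S|\ge K$ satisfies $q\,Q_p(S)\le L|S|$. Smaller sets follow by monotonicity.

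(iii) For $I\subseteq\mathcal V$ of size $v$, the number of *repetitions* in $R_I=(R_e)_{e\in I}$ is $vb$ minus the number of distinct entries. Let $\mathcal E$ be the event that every $I\subseteq Z$ with $1\le|I|\le t^\varepsilon$ has fewer than $c|I|$ repetitions.

For $I\subseteq Z$, each entry of $R_I$ repeats an earlier one with conditional probability at most $vb/q$. Therefore
$$\mathbb P_1(\mathcal E^c)\le\sum_{1\le v\le t^\varepsilon}K^v\binom{vb}{cv}\Big(\frac{vb}q\Big)^{cv}\le\sum_{1\le v\le t^\varepsilon}t^{2v}\Big(\frac{e\,vb^2}{cq}\Big)^{cv}\le\sum_{v\ge1}t^{(2-\varepsilon c)v}=o(1).$$

We may assume $\mathbb E_0\varphi=0$. The Efron–Stein decomposition under the product measure $\mathbb P_0$ reads $\varphi=\sum_{1\le|I|\le t^\varepsilon}\varphi_I$. Here $\varphi_I$ depends only on $R_I$, it has mean zero in each list $R_e$ with $e\in I$, and $\sum_I\mathbb E_0\varphi_I^2=\mathrm{Var}_0\,\varphi$.

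Fix $I$ of size $v$ and condition on $Z$. If some $e\in I$ lies outside $Z$, then $R_e$ is uniform and independent of the other lists and of $\mathcal E$. In that case $\varphi_I\mathbf 1_{\mathcal E}$ has mean zero.

If $I\subseteq Z$, a given value of $R_I$ with $k$ distinct entries has probability at most
$$(q/d)^kq^{-vb}=d^{-vb}\,t^{vb-k}.$$
On $\mathcal E$ we have $vb-k\le cv$. The sub-probability law of $R_I$ on $\mathcal E$ thus has a density $g\le t^{cv}$ with respect to $\mathbb P_0$, and so $\mathbb E_0g^2\le t^{cv}$. As $\mathbb P_1(I\subseteq Z)\le(K/n)^v$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_1[\varphi_I\mathbf 1_{\mathcal E}]|\le(K/n)^v\,t^{cv/2}\sqrt{\mathbb E_0\varphi_I^2}.$$
Summing over $I$ and applying Cauchy–Schwarz again,
$$\big(\mathbb E_1[\varphi\mathbf 1_{\mathcal E}]\big)^2\le\mathrm{Var}_0\,\varphi\cdot\sum_{v\ge1}\Big(\frac{K^2t^c}n\Big)^v=\frac{\mathrm{Var}_0\,\varphi}{t-1}.$$
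Finally,
$$\big|\mathbb E_1[\varphi\mathbf 1_{\mathcal E}]-\mathbb P_1(\mathcal E)\,\mathbb E_1\varphi\big|=|\mathrm{Cov}_1(\varphi,\mathbf 1_{\mathcal E})|\le\sqrt{\mathbb P_1(\mathcal E^c)\,\mathrm{Var}_1\,\varphi}.$$
The last two displays and $\mathbb P_1(\mathcal E)=1-o(1)$ prove (iii). ∎

**Proof of Proposition 5.2.** Given a graph on $d$ vertices and $K\ge2$, let $F_i(S)$ be the number of neighbors of $i$ in $S$. Suppose that a densest $K$-subgraph has $E$ edges and degrees $\delta_1\ge\dots\ge\delta_K$. Since the degrees sum to $2E$, some $q\le K$ satisfies $q\delta_q\ge2E/(1+\ln K)$.

Run the algorithm for every $q\le K$. For the value above, it returns $S$ such that a set $T$ of $q$ vertices has $F_i(S)\ge\alpha\delta_q$ for all $i\in T$. Then $S\cup T$ has at most $(\beta+1)K$ vertices and spans at least $\alpha E/(1+\ln K)$ edges.

Deleting a vertex of minimum degree from a $k$-vertex graph keeps at least a fraction $(k-2)/k$ of its edges. Repeating this until at most $K$ vertices remain keeps at least a fraction $1/(2(\beta+1)^2)$ of the edges. ∎
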